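\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Joint laws and copulas of the maximum processes\\ of stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M_n$ be the largest of the first $n$ terms of a strictly stationary sequence. This paper determines which dependence structures the process $(M_n,n\in\N)$ can have. A nondecreasing process has the joint law of such a maximum process if and only if, for every level, the first passage time above that level has a nonincreasing probability mass function conditionally on the path that follows it. For continuous marginals, we find the smallest possible copula of $(M_n,M_{n+k})$, all the possible copulas when $k\le n$, and all their possible limits as $k\to\infty$ with $n$ fixed. The class of limits is the same for exchangeable sequences, a case left open by Baz and Pellerey, and it contains every copula with a positive density. Finally, the nonconstant scaling limits with continuous marginals are shown to be exactly the nondecreasing self-affine processes that satisfy the first passage condition at integer times. Each of them arises from a causal function of independent and identically distributed variables.
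\end{abstract}

\section{Introduction}

Given a sequence of random variables $(X_n,n\in\N)$, its maximum process is
\[
M_n=\max(X_1,\dots,X_n),\qquad n\in\N.
\]
It is the part of a series of temperatures, loads or losses that is kept when only the records and their dates are stored. Baz and Pellerey~\cite{BP} studied how its values at different times depend on each other. They computed the copula $C_{n,n+k}$ of $(M_n,M_{n+k})$ for several models, and found its limit as $k\to\infty$ for Archimedean sequences and for stochastically increasing independent ones. They left this limit open for general exchangeable sequences, and they asked about the bivariate limit laws of maxima under dependence. Both questions are part of a more basic one, which is the subject of this paper: which dependence structures can the maximum process have if the initial sequence is only assumed to be stationary?

Classical extreme value theory avoids this question. Under Leadbetter's conditions the maxima of disjoint blocks are asymptotically independent, which fixes their joint behavior~\cite{LLR}. Herrmann, Hofert and Ne\v{s}lehov\'a~\cite{HHN} allow much stronger dependence, but their results concern the law of one maximum at a time.

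A second related line of work deals with hitting times. For a stationary sequence, the first passage time above a fixed level has a nonincreasing probability mass function. Kupsa and Lacroix~\cite{KL} showed that, apart from a normalization, this is the only restriction on the limit laws of hitting times in ergodic systems. Their theorem involves a single level at a time, while the copula of two maxima involves all levels together. Restrictions of a similar kind on the location of the maximum were found by Samorodnitsky and Shen~\cite{SS}.

The closest results are those on scaling limits. O'Brien, Torfs and Vervaat~\cite{OTV} proved that the limits of the maxima over all intervals are the stationary self-similar random sup measures. Owada and Samorodnitsky~\cite{OS} introduced processes with stationary max-increments and obtained the analogue of Lamperti's theorem~\cite{Lam} for them; see also~\cite{LS}. Both descriptions ask for the existence of an auxiliary object, either a sup measure or a coupling of the process with a copy of itself. They do not tell, from the law of a given nondecreasing process, whether that object exists.

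Our first result, Theorem~\ref{thm:main}, gives such a criterion. The monotonicity of the first passage probabilities must hold conditionally on the path after the passage, and nothing else is required. This is an explicit family of linear inequalities for the joint law. It implies, for instance, that independent normal observations with a common variance and any decreasing trend have exactly the same maximum process, in law, as some stationary sequence.

We then turn to the questions of~\cite{BP}, for continuous marginals. We find the smallest possible copula $C_{n,n+k}$ (Proposition~\ref{prop:bound}) and, for $k\le n$, all the possible laws of $(M_n,M_{n+k})$ (Theorem~\ref{thm:pair}). Theorem~\ref{thm:lag} identifies the possible limits of $C_{n,n+k}$ as $k\to\infty$, for exchangeable and for stationary sequences alike. They are the copulas of pairs $(U,V)$ such that the right endpoint of the law of $U$ given $V=v$ is nondecreasing in $v$. Theorem~\ref{thm:scaling} describes all the nonconstant scaling limits with continuous marginals, and shows that each is produced by a sequence that is mixing in the sense of ergodic theory.

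In what follows, stationary means strictly stationary, and ergodicity is not assumed unless it is stated. Continuity of the marginal distribution is assumed only where it is mentioned.

\section{Preliminaries}

We write $x\vee y=\max(x,y)$ and apply this operation to vectors coordinatewise. The distribution function of $M_n$ is denoted by $G_n$, and $G_n^{-1}(u)=\inf\{x:G_n(x)\ge u\}$. If the variables $X_i$ have continuous distributions, so has each $M_n$. By Sklar's theorem~\cite{Nel}, the pair $(M_n,M_m)$ then has the unique copula
\[
C_{n,m}(u,v)=P\bigl(M_n\le G_n^{-1}(u),\,M_m\le G_m^{-1}(v)\bigr),\qquad u,v\in(0,1).
\]
Copulas are $1$-Lipschitz in each argument. Their pointwise order is the concordance order, and Kendall's tau and Spearman's rho are increasing with respect to it~\cite{Nel}.

For a stationary sequence, the first passage time $T_x=\inf\{n:M_n>x\}$ satisfies the well-known inequality
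\begin{equation}\label{eq:hit}
P(T_x=t+1)\le P(X_2\le x,\dots,X_t\le x,\ X_{t+1}>x)=P(T_x=t),\qquad t\in\N.
\end{equation}
In particular, $P(T_x=t)\le 1/t$. The next two notions will be needed for the asymptotic results.

\begin{definition}
A sequence is a \emph{causal Bernoulli shift} if $X_i=f(\varepsilon_i,\varepsilon_{i-1},\dots)$ for a measurable function $f$ and independent, identically distributed random elements $(\varepsilon_i,i\in\mathbb{Z})$.
\end{definition}

Such a sequence is stationary and mixing in the sense of ergodic theory, hence ergodic. It need not be strongly mixing in the sense of Rosenblatt.

\begin{definition}
A process $(Y_t,t>0)$ is \emph{self-affine} if for every $c>0$ there are $\alpha_c>0$ and $\beta_c\in\R$ such that $(Y_{ct},t>0)$ and $(\alpha_cY_t+\beta_c,t>0)$ have the same finite-dimensional distributions.
\end{definition}

Two of our constructions are first carried out for variables with finitely many values. To pass to the general case we use the rounding maps
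\[
\phi_q(z)=\min\bigl\{q,\max\{-q,\lceil qz\rceil/q\}\bigr\},\qquad q=2,3,\dots,
\]
which are nondecreasing, have finite range and converge to the identity, together with the following fact.

\begin{lemma}\label{lem:tight}
Let $(X^{(q)}_n,n\in\N)$, $q\ge2$, be stationary sequences such that the variables $X_1^{(q)}$ are tight. Then, along a subsequence, they converge in law in $\R^\N$ to a stationary sequence, and their maximum processes converge in law to its maximum process.
\end{lemma}

\begin{proof}
Every coordinate is tight, so the laws on $\R^\N$ are tight and Prokhorov's theorem applies. The shift and the map that sends a sequence to its maximum process are continuous.
\end{proof}

\section{The maximum process of a stationary sequence}

We begin with the condition that will characterize the maximum processes.

\begin{definition}
Let $N\ge2$. A random vector with $Z_1\le\dots\le Z_N$ satisfies the \emph{first passage condition} if
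\begin{equation}\label{eq:S}
P\bigl(Z_1\le x,\ x\vee(Z_2,\dots,Z_N)\in E\bigr)\le P\bigl(x\vee(Z_1,\dots,Z_{N-1})\in E\bigr)
\end{equation}
for every $x\in\R$ and every Borel set $E\subseteq\R^{N-1}$. A nondecreasing process $(Z_n,n\in\N)$ satisfies the condition if all its initial segments do.
\end{definition}

\begin{remark}
For a process, the monotone class theorem extends~\eqref{eq:S} to Borel subsets of $\R^\N$. Let $T_x=\inf\{n:Z_n>x\}$ and, when $T_x$ is finite, let $R_x=(Z_{T_x},Z_{T_x+1},\dots)$. The path $x\vee(Z_1,Z_2,\dots)$ is encoded by $(T_x,R_x)$. On $\{Z_1\le x\}$, the path $x\vee(Z_2,Z_3,\dots)$ is encoded by $(T_x-1,R_x)$. The event $\{T_x=\infty\}$ contributes equally to both sides. The condition is therefore equivalent to
\[
P(T_x=t+1,\ R_x\in E)\le P(T_x=t,\ R_x\in E)\qquad\text{for all }x,\ t\text{ and }E.
\]
In words, $T_x$ has a nonincreasing probability mass function given $R_x$.
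\end{remark}

\begin{theorem}\label{thm:main}
A nondecreasing random vector $(Z_1,\dots,Z_N)$ has the law of $(M_1,\dots,M_N)$ for some stationary sequence if and only if it satisfies the first passage condition. Likewise, a nondecreasing process $(Z_n,n\in\N)$ has the law of the maximum process of a stationary sequence if and only if it satisfies the first passage condition.
\end{theorem}

\begin{proof}
Let $(X_n,n\in\N)$ be stationary and put $M'_j=\max(X_2,\dots,X_{j+1})$. On $\{M_1\le x\}$ we have $x\vee M_{j+1}=x\vee M_j'$ for all $j$. Since $(M_j')$ and $(M_j)$ have the same law, \eqref{eq:S} follows. We prove the converse in three steps.

\emph{Step 1: a coupling.} Suppose that $N$ is finite, that all coordinates take values in a set $\{x_1<\dots<x_d\}$, and that~\eqref{eq:S} holds for $x$ in this set. Let $\mu$ be the law of the vector. For a nondecreasing $z=(z_1,\dots,z_N)$, write $z^+=(z_2,\dots,z_N)$ and $z^-=(z_1,\dots,z_{N-1})$. Call a pair $(z,w)$ \emph{compatible} if
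\[
z^+=z_1\vee w^-.
\]
We construct a law $\pi$ on compatible pairs with both marginals equal to $\mu$.

Take two copies of the mass $\mu$, one for $z$ and one for $w$. At stage $l=1,\dots,d$, we match all the mass of the first copy on $\{z_1=x_l\}$ with compatible, still unused mass of the second copy. To see that this is possible, define for $y\in\R^{N-1}$
\[
D_{l,y}=\{z:z_1\le x_l,\ x_l\vee z^+=y\},\qquad S_{l,y}=\{w:x_l\vee w^-=y\}.
\]
For fixed $l$ the sets $S_{l,y}$ are disjoint, and~\eqref{eq:S} gives $\mu(D_{l,y})\le\mu(S_{l,y})$. A compatible pair with $z_1\le x_l$ satisfies $x_l\vee z^+=x_l\vee w^-$, so for such a pair $z\in D_{l,y}$ if and only if $w\in S_{l,y}$. Hence the mass of $S_{l,y}$ used before stage $l$ is exactly $\mu(D_{l,y}\cap\{z_1<x_l\})$, and its unused mass is at least
\[
\mu(D_{l,y}\cap\{z_1=x_l\}).
\]
Moreover, a point $z\in D_{l,y}$ with $z_1=x_l$ has $z^+=y$, so it is compatible with every $w\in S_{l,y}$. Stage $l$ can thus be completed, separately for each $y$.

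After stage $d$ we have a measure $\pi$ whose first marginal is $\mu$. Its second marginal is bounded by $\mu$ and has total mass one, so it is also $\mu$.

\emph{Step 2: the sequence.} Since the marginals of $\pi$ are equal, there is a stationary Markov chain $(Z^{(t)},t\in\N)$ such that $(Z^{(t)},Z^{(t+1)})$ has law $\pi$. The sequence $X_t=Z_1^{(t)}$ is stationary. Compatibility gives $Z^{(t)}_{j+1}=X_t\vee Z^{(t+1)}_j$ for $j<N$, and by induction on $j$,
\[
Z_j^{(t)}=\max(X_t,\dots,X_{t+j-1}),\qquad j\le N.
\]
Thus $(M_1,\dots,M_N)=Z^{(1)}$ has law $\mu$.

\emph{Step 3: the general case.} Let $N\le\infty$, and consider the vector with coordinates $\phi_q(Z_j)$, $j\le\min(N,q)$. If $x<q$ belongs to the range of $\phi_q$, then $\phi_q(z)\le x$ is equivalent to $z\le x$, and $x\vee\phi_q(z)=\phi_q(x\vee z)$. Hence the rounded vector satisfies~\eqref{eq:S} at $x$. At $x=q$ the two sides of~\eqref{eq:S} are equal. Steps 1 and 2 give a stationary sequence $X^{(q)}$ whose first maxima have the law of the rounded vector. The variables $X_1^{(q)}$, distributed as $\phi_q(Z_1)$, are tight, and Lemma~\ref{lem:tight} provides the required sequence.
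\end{proof}

Compatibility is the discrete form of the relation that defines stationary max-increments in~\cite{OS}, and Step 1 solves a marginal problem of the type studied by Strassen~\cite{Str}. The reason why the few inequalities~\eqref{eq:S} suffice is that any two of the sets $S_{l,y}$ are nested or disjoint. Note also that $X_1$ has the law of $Z_1$, so the sequence has a continuous marginal whenever $Z_1$ has.

\subsection{Comparison with independent random variables}

Independent variables with different distributions are one of the main models of~\cite{BP}. Theorem~\ref{thm:main} shows that many of these sequences cannot be told apart from stationary ones by their records and record times.

\begin{proposition}\label{prop:ind}
Let $(Z_n,n\in\N)$ be the maximum process of independent variables with distribution functions $F_i$ and densities $f_i$, which are positive on a common open interval and vanish outside it. Suppose that the reversed hazard rates $\rho_i=f_i/F_i$ satisfy $\rho_{i+1}\le\rho_i$ for all $i$. Then $(Z_n,n\in\N)$ has the law of the maximum process of a stationary sequence.
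\end{proposition}

\begin{proof}
Fix $x$ and $N$. For a path $x=z_0\le z_1\le\dots\le z_{N-1}$, let $J=\{i:z_i>z_{i-1}\}$. On the paths with a given set $J$, both sides of~\eqref{eq:S} have densities with respect to $\prod_{i\in J}dz_i$. Setting $\rho_i=0$ outside the interval, the densities of the left and right sides are, respectively,
\[
\prod_{i\in J}\rho_{i+1}(z_i)\prod_{i=1}^{N}F_i(z_{i-1})
\qquad\text{and}\qquad
\prod_{i\in J}\rho_i(z_i)\prod_{i=1}^{N-1}F_i(z_i).
\]
The first is at most the second, since $\rho_{i+1}\le\rho_i$, $z_{i-1}\le z_i$ and $F_N\le1$.
\end{proof}

\begin{example}
The proposition applies to normal variables with a common variance and nonincreasing means. It also applies to the $F^\alpha$-scheme of record theory~\cite{Nev}, where $F_i=F^{\alpha_i}$ with $\alpha_i>0$ and $F$ has a density as above. The maximum process of this scheme is that of a stationary sequence if and only if $(\alpha_i)$ is nonincreasing. Indeed, $\rho_i=\alpha_if/F$, which gives sufficiency. Necessity follows from~\eqref{eq:hit}, because $P(T_x=t+1)/P(T_x=t)\to\alpha_{t+1}/\alpha_t$ as $F(x)\uparrow1$.
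\end{example}

\subsection{The maximum process at two times}

We next ask what stationarity says about a single pair $(M_n,M_{n+k})$. Its possible copulas have a smallest element in the concordance order.

\begin{proposition}\label{prop:bound}
Let $n,k\in\N$ and $r=k/(n+k)$. For every stationary sequence with a continuous marginal,
\[
C_{n,n+k}(u,v)\ge W_r(u,v):=\min\bigl\{v,\max\{u-r(1-v),0\}\bigr\},
\]
and there is such a sequence with $C_{n,n+k}=W_r$. Consequently, Kendall's tau and Spearman's rho of $(M_n,M_{n+k})$ are at least $(n-k)/(n+k)$, and
\[
0\le\min(u,v)-C_{n,n+k}(u,v)\le\frac{k}{n+2k}.
\]
These bounds are sharp.
\end{proposition}

\begin{proof}
Put $m=n+k$, $x=G_n^{-1}(u)$ and $y=G_m^{-1}(v)$. If $x\ge y$, then $C_{n,m}(u,v)=v$. If $x<y$, then~\eqref{eq:hit} gives
\[
u-C_{n,m}(u,v)=P(M_n\le x,M_m>y)\le P(n<T_y\le m)\le rP(T_y\le m)=r(1-v).
\]
This proves the first inequality.

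Let $V$ be uniform on $(0,1)$, and repeat periodically the block $(V,-V,\dots,-V)$ of length $m$, starting at an independent uniform position. Then $M_m=V$. Independently of $V$, the variable $G_n(M_n)$ equals $r(1-V)$ with probability $r$ and $r+(1-r)V$ otherwise. This pair has copula $W_r$, and a direct computation shows that both coefficients equal $1-2r$. Finally, $\min(u,v)-W_r(u,v)\le\min\{v,r(1-v)\}\le r/(1+r)$, with equality at $u=v=r/(1+r)$.
\end{proof}

The last bound was obtained in~\cite[Proposition 3.9]{BP} for exchangeable sequences, with the constant $k/(n+k)$. When $k\le n$ we can describe all the possible laws. Given the two marginals and the order $M_n\le M_{n+k}$, the only restriction is that the diagonal carries enough mass.

\begin{theorem}\label{thm:pair}
Let $1\le k\le n$. A random pair $(A,B)$ has the law of $(M_n,M_{n+k})$ for some stationary sequence if and only if $A\le B$ almost surely and
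\begin{equation}\label{eq:pair}
P(B\in E)\le P(A\in E)+\frac kn\,P(A=B\in E)\qquad\text{for all Borel sets }E.
\end{equation}
If $A$ has a continuous distribution, the sequence can be chosen with a continuous marginal.
\end{theorem}

\begin{proof}
Put $m=n+k$. For the necessity, extend the sequence to a stationary sequence indexed by $\mathbb{Z}$. In the spirit of~\cite{SS}, we count the windows whose maximum is located at a given site. Let
\[
L=\min\bigl\{m,\inf\{l\ge1:X_{-l}\ge X_0\}\bigr\},\qquad
R=\min\bigl\{m,\inf\{l\ge1:X_l>X_0\}\bigr\}.
\]
For $0\le p<j\le m$, the maximum over the window $\{-p,\dots,j-1-p\}$ is first attained at $0$ if and only if $j-R\le p<L$. Define
\[
N_j=\#\{0\le p<j:j-R\le p<L\},\qquad D=\#\{0\le p<n:m-R\le p<L\}.
\]
We split according to the first site at which the maximum is attained, and use stationarity. This gives
\[
P(M_j\in E)=\E\bigl[N_j\one_{\{X_0\in E\}}\bigr],\qquad
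P(M_n=M_m\in E)=\E\bigl[D\one_{\{X_0\in E\}}\bigr].
\]
It is thus enough to show that $N_m\le N_n+(k/n)D$. We always have $N_m\le R$, and there are three cases.
\begin{itemize}
\item If $L\le n$, then $N_m=D\le N_n$.
\item If $L>n$ and $R\le n$, then $N_n=R\ge N_m$.
\item If $L>n$ and $R>n$, then $N_n=n$ and $D=R-k$. Since $k\le n$,
\[
N_n+\frac knD-R=\frac{(n-k)(m-R)}{n}\ge0.
\]
\end{itemize}

For the sufficiency, suppose first that $(A,B)$ takes finitely many values. Regard $P(A=a,B=b)$, for $a<b$, as a flow along an edge from $a$ to $b$. The graph has no directed cycles, and the net inflow at $x$ is $P(B=x)-P(A=x)$. By flow decomposition~\cite[Theorem 3.5]{AMO}, the flow is a finite sum of weighted directed paths, each going from a vertex with negative net inflow to one with positive net inflow. By~\eqref{eq:pair}, the total weight of the paths that end at $x$ is at most $(k/n)P(A=B=x)$.

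To a path $x_0<\dots<x_d$ of weight $w$ we associate the periodic repetition of the block
\[
\underbrace{x_0,\dots,x_0}_{n+k-1},\ \underbrace{x_1,\dots,x_1}_{k},\ \dots,\ \underbrace{x_{d-1},\dots,x_{d-1}}_{k},\ x_d,
\]
started at a uniform position. The block has length $dk+n$. For each $i<d$, exactly $k$ starting positions give $(M_n,M_m)=(x_i,x_{i+1})$. The other $n$ positions give $(x_d,x_d)$.

Mix these stationary sequences with weights $w(dk+n)/k$. The resulting measure for $(M_n,M_m)$ agrees with the law of $(A,B)$ off the diagonal. Its mass at $(x,x)$ is $n/k$ times the weight of the paths that end at $x$, hence at most $P(A=B=x)$. The missing diagonal mass is supplied by constant sequences. We obtain a stationary sequence with the required pair, and by construction
\begin{equation}\label{eq:dom}
P(X_1\in E)\le m\,P(A\in E)\qquad\text{for all }E.
\end{equation}

In general, $(\phi_q(A),\phi_q(B))$ satisfies~\eqref{eq:pair}, because $A=B$ implies $\phi_q(A)=\phi_q(B)$. By~\eqref{eq:dom}, the marginals of the corresponding sequences are tight, and Lemma~\ref{lem:tight} gives the required sequence. Inequality~\eqref{eq:dom} is preserved by weak limits, which proves the last assertion.
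\end{proof}

\begin{corollary}
Let $1\le k\le n$, let $C$ be a copula and let $(U,V)\sim C$. Then $C=C_{n,n+k}$ for a stationary sequence with a continuous marginal if and only if there is a strictly increasing $g:(0,1)\to\R$ such that $U\le g(V)$ almost surely and $(U,g(V))$ satisfies~\eqref{eq:pair}.
\end{corollary}

\begin{proof}
The condition is sufficient because $(U,g(V))$ has copula $C$. Conversely, apply Theorem~\ref{thm:pair} to the stationary sequence $(G_n(X_i),i\in\N)$. Its pair of maxima has the law of $(U,g(V))$ with $g=G_n\circ G_{n+k}^{-1}$. By~\eqref{eq:pair}, $g(V)$ has no atoms, so the nondecreasing function $g$ is strictly increasing.
\end{proof}

\begin{example}
For $k>n$ the proof of sufficiency in Theorem~\ref{thm:pair} is unchanged, but~\eqref{eq:pair} is no longer necessary. Take a block of length $3(n+k)$ with a $1$ at its first site, a $2$ exactly $k$ sites later, and zeros elsewhere. Repeat it from a uniform position. On $\{X_0=1\}$ we have $N_{n+k}=k$, $N_n=n$ and $D=0$, so~\eqref{eq:pair} fails for $E=\{1\}$.
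\end{example}

\subsection{Asymptotic results}

We first fix $n$ and let $k\to\infty$. Realize the sequence on $\R^\N$, and let $\theta$ be the shift and $\mathcal I$ its invariant $\sigma$-field. The following lemma is an instance of the asymptotic invariance argument of Eagleson~\cite{Eag} and Zweim\"uller~\cite{Zwe}.

\begin{lemma}\label{lem:inv}
For every stationary sequence and every bounded measurable function $f$ of it,
\[
\lim_{m\to\infty}\ \sup_{y\in\R}\ \Bigl|\E\bigl[(f-\E[f\mid\mathcal I])\one_{\{M_m\le y\}}\bigr]\Bigr|=0.
\]
In particular, if the sequence is ergodic and has a continuous marginal, then $C_{n,n+k}(u,v)\to uv$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Assume $|f|\le1$ and put $H=\{M_m\le y\}$. The events $H$ and $\theta^{-1}H$ have the same probability, so
\[
P(H\triangle\theta^{-1}H)=2P(T_y=m+1)\le 2/m.
\]
Since $\E[f\one_H]=\E[(f\circ\theta^j)\one_{\theta^{-j}H}]$, this expectation differs from $\E[(f\circ\theta^j)\one_H]$ by at most $2j/m$. Averaging over $0\le j<J$, we bound the supremum by
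\[
\frac{2J}{m}+\E\Bigl|\frac1J\sum_{j<J}f\circ\theta^j-\E[f\mid\mathcal I]\Bigr|.
\]
Let $m\to\infty$ and then $J\to\infty$, using the ergodic theorem. For the last claim, take $f=\one_{\{G_n(M_n)\le u\}}$.
\end{proof}

Without ergodicity many more limits occur. For a copula $C$ and $(U,V)\sim C$, let $K_v$ be the conditional law of $U$ given $V=v$, and let
\[
\omega_C(v)=\inf\{t:K_v((t,1])=0\}
\]
be its right endpoint.

\begin{theorem}\label{thm:lag}
Let $n\in\N$ and let $C$ be a copula. The following statements are equivalent.
\begin{itemize}
\item[(i)] There is an exchangeable sequence with a continuous marginal such that $C_{n,n+k}\to C$ pointwise as $k\to\infty$.
\item[(ii)] There is a stationary sequence with the same properties.
\item[(iii)] The function $\omega_C$ agrees almost everywhere with a nondecreasing function.
\end{itemize}
\end{theorem}

\begin{proof}
Exchangeable sequences are stationary, so (i) implies (ii).

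\emph{(ii) implies (iii).} Write $V_m=G_m(M_m)$, so that $(V_n,V_m)$ converges in law to $(U,V)\sim C$. Let
\[
\Omega=\lim_{m\to\infty}G_n(M_m)=\sup_{j\ge0}V_n\circ\theta^j.
\]
Fix $t\in[0,1]$ and put $p_t=P(\Omega\le t)$. We claim that $E_t=\{v:\omega_C(v)\le t\}$ equals $(0,p_t)$ up to a null set. Applied to all rational $t$, this proves (iii).

The events $\{G_n(M_m)\le t\}$ decrease to $\{\Omega\le t\}$. Each of them contains or is contained in $\{V_m\le p_t\}$, since both say that $M_m$ lies in a lower half-line. Comparing probabilities, we get $P(\{V_m\le p_t\}\triangle\{\Omega\le t\})\to0$. Therefore
\[
P(U>t,V\le p_t)=P(V_n>t,\Omega\le t)=0,
\]
so $E_t$ contains almost all of $(0,p_t)$.

It remains to show that $E_t$ has Lebesgue measure at most $p_t$. Let $\zeta=P(V_n>t\mid\mathcal I)$. On the invariant event $\{\zeta=0\}$, almost surely $V_n\circ\theta^j\le t$ for all $j$. Hence $P(\zeta=0)\le p_t$. Along a subsequence, $(\zeta,V_m)$ converges in law to a pair $(\zeta^*,V^*)$, where $V^*$ is uniform and $\zeta^*$ has the law of $\zeta$. By Lemma~\ref{lem:inv},
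\[
P(U>t,V\le v)=\lim_m\E\bigl[\zeta\one_{\{V_m\le v\}}\bigr]=\E\bigl[\zeta^*\one_{\{V^*\le v\}}\bigr]
\]
for all $v$. Thus $K_v((t,1])=\E[\zeta^*\mid V^*=v]$ almost everywhere, and $\zeta^*=0$ almost surely on $\{V^*\in E_t\}$. The measure of $E_t$ is then at most $P(\zeta^*=0)\le p_t$.

\emph{(iii) implies (i).} Let $\omega$ be a nondecreasing version of $\omega_C$, and let $V$ be uniform on $(0,1)$. We construct a random probability measure $\xi$ with right endpoint $\omega(V)$ and such that $\E[\xi\mid V]=K_V$. Call a level set $J_w=\{\omega=w\}$ a \emph{plateau} if it has positive length. There are at most countably many plateaus. If $V$ lies in none of them, put $\xi=K_V$. On a plateau the endpoint does not identify $V$, so we encode $V$ in the tail of $\xi$.

Fix a plateau $J_w$. Since $U$ has no atoms, almost every $v\in J_w$ satisfies $K_v(\{w\})=0$, and so $K_v((u,w))>0$ for all $u<w$. We can therefore choose recursively $u_1<u_2<\cdots\uparrow w$ and positive numbers $q_j$, with $q_1\le1/4$ and $q_{j+1}\le q_j/2$, such that the intervals $I_j=(u_j,u_{j+1}]$ satisfy
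\[
P\bigl(V\in J_w,\ K_V(I_j)<q_j\bigr)\le2^{-j}.
\]
By the Borel--Cantelli lemma, for almost every $v\in J_w$ there is a least $j_0(v)$ such that $K_v(I_j)\ge q_j$ for all $j\ge j_0(v)$. Define
\[
\tau_v=\sum_{j\ge j_0(v)}q_{\lceil j/v\rceil}\,K_v(\,\cdot\mid I_j).
\]
The indices $\lceil j/v\rceil$ are strictly increasing in $j$ and are at least $j$. Hence $\tau_v\le K_v$, and the total mass $|\tau_v|$ is at most $1/2$. Given $V=v\in J_w$, draw $S$ from $(K_v-\tau_v)/(1-|\tau_v|)$ and put
\[
\xi=\tau_v+(1-|\tau_v|)\,\delta_S.
\]
This measure has conditional mean $K_v$ and right endpoint $w$. Write $\xi(u)$ for its distribution function. Since $S<w$ almost surely, for all large $j$,
\begin{equation}\label{eq:tail}
q_{\lceil j/v\rceil}\le1-\xi(u_j)\le2q_{\lceil j/v\rceil}.
\end{equation}

Given $(V,\xi)$, let the $X_i$ be independent with distribution function $\xi(u)^{1/n}$. The sequence is exchangeable, and
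\[
P(M_m\le u\mid V,\xi)=\xi(u)^{m/n}.
\]
In particular, $(M_n,V)\sim C$ and $M_m\uparrow\omega(V)$ almost surely. Since $\E\xi$ is the uniform law, a fixed point is almost surely not an atom of $\xi$. So $X_1$ has a continuous distribution.

We claim that, for all but countably many $a\in(0,1)$, there are levels $y_m$ such that
\begin{equation}\label{eq:sep}
P\bigl(\{M_m\le y_m\}\triangle\{V\le a\}\bigr)\to0.
\end{equation}
If $a$ lies in no plateau, take $y_m=\omega(a)$. If $a$ is an interior point of a plateau $J_w$, let
\[
\ell=\ell(m)=\min\{l:mq_l\le1\},\qquad j=\lfloor a\ell\rfloor,\qquad y_m=u_j
\]
for large $m$. Then $\ell\to\infty$ and $y_m\uparrow w$, which settles the event $\{\omega(V)\ne w\}$. Now let $V=v\in J_w$. If $v<a$, then $\lceil j/v\rceil-\ell\to+\infty$, so $mq_{\lceil j/v\rceil}\to0$, and $\xi(y_m)^{m/n}\to1$ by~\eqref{eq:tail}. If $v>a$, then $\lceil j/v\rceil-\ell\to-\infty$, so $mq_{\lceil j/v\rceil}\to\infty$ and $\xi(y_m)^{m/n}\to0$. Dominated convergence gives~\eqref{eq:sep}.

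From~\eqref{eq:sep} we obtain $G_m(y_m)\to a$ and
\[
C_{n,m}\bigl(u,G_m(y_m)\bigr)=P(M_n\le u,M_m\le y_m)\to C(u,a).
\]
The Lipschitz property of copulas yields $C_{n,m}\to C$ everywhere.
\end{proof}

\begin{example}
If $C$ has a positive density, then $\omega_C=1$ almost everywhere. So every such copula is the limit for some exchangeable sequence, including the Gaussian copulas with correlation close to $-1$. The countermonotone copula is not a limit, since $\omega_C(v)=1-v$. By contrast, for Archimedean sequences the limit is always the copula of $(X_1,X_2)$~\cite[Proposition 3.10]{BP}.

The limit can also fail to exist. Let $F$ and $\widehat F$ be continuous distribution functions, both less than one on $\R$, such that $(1-F)/(1-\widehat F)$ has lower limit $0$ and upper limit $\infty$ at infinity. Choose one of them by a fair coin and sample from it independently. For suitable levels $y_m$, the event $\{M_m\le y_m\}$ is asymptotically the event that $F$ was chosen along one subsequence, and that $\widehat F$ was chosen along another. Hence $C_{n,m}(G_n(x),1/2)$ has both $F(x)^n/2$ and $\widehat F(x)^n/2$ as limit points.
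\end{example}

We now let both times grow at the same rate. In this regime ergodicity no longer restricts the dependence, as long as the maxima approach a nonrandom endpoint. That ergodic sequences can have very general limit laws is known for hitting times~\cite{KL} and for sums~\cite{TW}. The next result is of this kind, and holds for joint laws along the full sequence of times.

\begin{proposition}\label{prop:mimic}
Let $(X_n,n\in\N)$ be stationary with a continuous marginal, and suppose that $M_n\to\omega$ almost surely for a constant $\omega\le\infty$. Then there is a causal Bernoulli shift with a continuous marginal whose maximum process $(\widetilde M_n,n\in\N)$ has the following property. For every $c>1$, the total variation distance between the laws of $(M_i,n\le i\le cn)$ and $(\widetilde M_i,n\le i\le cn)$ tends to zero as $n\to\infty$.
\end{proposition}

\begin{proof}
By continuity, $X_1<\omega$ almost surely. Choose in turn $x_1,h_1,x_2,h_2,\dots$, with $x_1<x_2<\dots<\omega$ and $h_j$ a positive multiple of $j$, such that
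\begin{equation}\label{eq:scales}
h_{j+1}\ge2h_j,\qquad P(M_{h_j/j}\le x_j)\le\frac1j,\qquad h_j\,P(X_1>x_{j+1})\le2^{-j}.
\end{equation}
For every $j\in\N$ and $s\in\mathbb{Z}$, take a Bernoulli variable $\chi_{j,s}$ with mean $1/(jh_j)$ and a copy $(X^{j,s}_i,i\in\N)$ of the given sequence. Take also variables $\eta_s$, uniform on $(x_1-1,x_1)$. All these objects are independent.

If $\chi_{j,s}=1$, we place a \emph{patch of rank $j$} on the sites $s+1,\dots,s+h_j$, with value $X^{j,s}_{i-s}$ at site $i$. A given site is covered by a patch of rank $j$ with probability at least $1-e^{-1/j}$, independently over $j$. So almost surely every site is covered by patches of infinitely many ranks.

Among the patches of rank at least $j$ that cover $i$, select one of lowest rank, taking the largest $s$ if there are several. Let $W_i^j$ be its value at $i$. The selection depends only on the variables $\chi$, so $W_i^j$ has the law of $X_1$. Define
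\[
\widetilde X_i=\max\Bigl(\{\eta_i\}\cup\bigl\{W_i^j:j\ge2,\ x_{j-1}<W_i^j\le x_j\bigr\}\Bigr).
\]
By~\eqref{eq:scales} and the Borel--Cantelli lemma, this is almost surely a maximum of finitely many terms. It equals one of countably many variables with continuous distributions, so its distribution is continuous. The sequence is a causal Bernoulli shift with innovations $\varepsilon_s=(\eta_s,(\chi_{j,s},X^{j,s})_{j\in\N})$.

Let $N=\lfloor cn\rfloor$, and define $j$ by $h_{j-1}<N\le h_j$. Take $n$ so large that $j-1\ge c$. Let $H$ be the event that no patch of rank $j$ meets $\{1,\dots,N\}$, and that every patch of higher rank which meets this set covers it. Then
\[
P(H^c)\le\frac{h_j+N}{jh_j}+\sum_{l>j}\frac{2N}{lh_l}\le\frac4j.
\]
On $H$ we have $W_i^j=W_i^{j+1}$ for $1\le i\le N$, and all these values are read from a single patch. By stationarity, conditionally on $H$ the vector $(W_1^j,\dots,W_N^j)$ has the law of $(X_1,\dots,X_N)$. We exclude three further events, whose probabilities are bounded by means of~\eqref{eq:scales}.
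\begin{itemize}
\item $W_i^l>x_{l-1}$ for some $1\le i\le N$ and some $l\ge j+2$. This has probability at most $\sum_{l\ge j+2}h_{l-2}P(X_1>x_{l-1})\le2^{1-j}$.
\item $W_i^j>x_{j+1}$ for some $1\le i\le N$. This has probability at most $2^{-j}$.
\item $H$ occurs and $\max(W_1^j,\dots,W_n^j)\le x_{j-1}$. Since $n\ge N/c>h_{j-1}/(j-1)$, this has probability at most $1/(j-1)$.
\end{itemize}
On $H$ and outside the first two events, $x_{j-1}\vee\widetilde X_i=x_{j-1}\vee W_i^j$ for $1\le i\le N$. Outside the third as well,
\[
\widetilde M_i=\max(W_1^j,\dots,W_i^j),\qquad n\le i\le N.
\]
The total variation distance is therefore at most $4/j+3\cdot2^{-j}+1/(j-1)$, and $j\to\infty$ with $n$.
\end{proof}

Together with Theorem~\ref{thm:main}, this identifies the joint limit laws of normalized maxima.

\begin{theorem}\label{thm:scaling}
Let $(Y_t,t>0)$ be a real process with nondecreasing paths and continuous marginal distributions, which is not almost surely constant in $t$. The following statements are equivalent.
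\begin{itemize}
\item[(i)] There are a stationary sequence and functions $a(s)>0$ and $b(s)$ such that, as $s\to\infty$,
\[
\Bigl(\frac{M_{\lceil st\rceil}-b(s)}{a(s)},\ t>0\Bigr)\longrightarrow(Y_t,t>0)
\]
in the sense of finite-dimensional distributions.
\item[(ii)] The same holds for a causal Bernoulli shift with a continuous marginal.
\item[(iii)] The process is self-affine, and $(Y_n,n\in\N)$ satisfies the first passage condition.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

\emph{(i) implies (iii).} Self-affinity follows from Lamperti's argument~\cite{Lam}. For $c>0$, the variables $M_{\lceil sct\rceil}$ converge to $Y_{ct}$ when normalized by $a(s),b(s)$, and to $Y_t$ when normalized by $a(sc),b(sc)$. These limits are nondegenerate. The convergence of types theorem~\cite[Theorem 1.2.3]{LLR}, applied at $t=1$, gives $a(sc)/a(s)\to\alpha_c>0$ and $(b(sc)-b(s))/a(s)\to\beta_c$. So $(Y_{ct})$ has the law of $(\alpha_cY_t+\beta_c)$.

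For integer $s$, the process $((M_{sn}-b(s))/a(s),n\in\N)$ is the maximum process of the stationary sequence of normalized maxima over consecutive blocks of length $s$. By Lemma~\ref{lem:tight}, its limit $(Y_n,n\in\N)$ is also the maximum process of a stationary sequence. It thus satisfies the first passage condition.

\emph{(iii) implies (ii).} By Theorem~\ref{thm:main}, there is a stationary sequence whose maximum process has the law of $(Y_n,n\in\N)$. Its marginal is continuous. By self-affinity, $((M_{\lceil st\rceil}-\beta_s)/\alpha_s,t>0)$ has the law of $(Y_{\lceil st\rceil/s},t>0)$. A monotone process has at most countably many fixed times of discontinuity. Here the set of these times is invariant under all dilations, so it is empty. Hence $Y_{\lceil st\rceil/s}\to Y_t$ almost surely for each $t$, and the convergence in (i) holds.

It remains to check that $Y_n$ converges to a constant, since Proposition~\ref{prop:mimic} then gives (ii). Let $\psi(y)=\alpha_2y+\beta_2$. If $\psi$ were the identity, $Y_t$ and $Y_{2t}\ge Y_t$ would have the same law for all $t$, and the process would be constant. So $\psi$ has at most one fixed point. For every $y$,
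\[
P(Y_1\le\psi(y))\ge P(Y_2\le\psi(y))=P(Y_1\le y).
\]
Thus $Y_1$ gives no mass to $(\psi(y),y]$ when $\psi(y)<y$, and hence no mass to the open set $\{y:\psi(y)<y\}$. As it has no atoms, $Y_1$ lies almost surely in the open interval $\{y:\psi(y)>y\}$. On this interval the iterates $\psi^j$ increase to its right endpoint $\omega\le\infty$. Since $Y_{2^j}$ has the law of $\psi^j(Y_1)$ and the paths are monotone, $Y_n\to\omega$ almost surely.
\end{proof}

The last example shows that, even for mixing sequences, univariate limits of extreme value type do not determine the bivariate ones.

\begin{example}
Let $w$ be a positive nonincreasing function on $(0,\infty)$, with $\int_0^\infty w(z)\,dz=\infty$ and $\int_0^1w(z)\log(1/z)\,dz<\infty$. Consider a Poisson process on $(0,\infty)^2$ with intensity $x^{-2}w(s/x)\,ds\,dx$, and let $Y_t$ be the largest $x$ among its points with $s\le t$. Then
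\[
P(Y_t\le x)=\exp\Bigl(-\int_0^{t/x}w(z)\log\frac{t}{xz}\,dz\Bigr),\qquad x>0,
\]
and $(Y_{ct})$ has the law of $(cY_t)$. The maxima over the strips $i-1<s\le i$ are independent. Their reversed hazard rates $\int_{i-1}^ix^{-2}w(s/x)\,ds$ are nonincreasing in $i$. By Proposition~\ref{prop:ind} and Theorem~\ref{thm:scaling}, $(Y_t)$ is the scaling limit of the maxima of a causal Bernoulli shift.

The choice $w=1$ gives the classical Fr\'echet extremal process $(\mathcal E_t)$. The choice $w(z)=\beta^2z^{\beta-1}$, with $0<\beta<1$, gives the time-changed extremal process of~\cite{OS,LS}. In that case $P(Y_t\le x)=\exp(-(t/x)^\beta)$, and for $s<t$ the copula of $(Y_s,Y_t)$ is
\[
\min\bigl\{v,\ uv^{1-(s/t)^\beta}\bigr\}.
\]
Now let $Y_t'=S\mathcal E_t$, where $S$ is independent of $(\mathcal E_t)$ and $\E e^{-\lambda S}=e^{-\lambda^\beta}$. This process is self-affine, and $(Y_n')$ is the maximum process of an exchangeable sequence. So it too is the limit for a causal Bernoulli shift. It has the same Fr\'echet marginals as $(Y_t)$, and both limits are obtained with $a(s)=s$ and $b(s)=0$. However, the copula of $(Y_s',Y_t')$ is
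\[
\min\Bigl\{v,\ \exp\Bigl(-\bigl[(-\log u)^{1/\beta}+(1-s/t)(-\log v)^{1/\beta}\bigr]^\beta\Bigr)\Bigr\},
\]
which is the Archimax copula found in~\cite{BP}, for the Gumbel--Hougaard generator.
\end{example}

\section{Conclusion and open problems}

Stationarity restricts the joint law of the maximum process through the first passage condition and in no other way. For continuous marginals, the copulas at two times have a smallest element, and they are described explicitly when $k\le n$. Ergodicity plays very different roles in the two asymptotic regimes. With $n$ fixed, it reduces the large class of limits in Theorem~\ref{thm:lag} to the independence copula. When both times grow proportionally, it excludes none of the nonconstant limits with continuous marginals.

Three questions remain open. For $k>n$, the laws of $(M_n,M_{n+k})$ are the projections of the laws in Theorem~\ref{thm:main}, but we have no description as explicit as~\eqref{eq:pair}. The sequence built in Theorem~\ref{thm:main} need not be ergodic, and we do not know which processes are exactly the maxima of an ergodic sequence. Finally, the copulas that exchangeable sequences can produce at a finite lag have not been characterized.

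\end{document}
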